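# Smooth simultaneous confidence bands for arbitrary error distributions in linear models with continuous regressors

Claude

*Autonomous unpublished manuscript*

A kernel estimator is constructed for the error distribution function $F$ of a linear model with $p$ regressors and $n$ observations. Suppose that $p\log^2n\le n$ and that the regressors are i.i.d., centred and independent of the errors, with sub-Gaussian projections of bounded density. The estimator is then within $O_p\{(p/n)^{3/4}\log^{1/2}n\}$ of the empirical distribution function of the unobserved errors, uniformly over all $F$. The Kolmogorov band around it is therefore asymptotically valid when $p^3\log^2n/n\to0$, and it is smooth when $F$ is continuous. For Gaussian regressors, a lower bound shows that, up to logarithms, the minimax rate is $n^{-1/2}+(p/n)^{3/4}$ and the critical dimension for root-$n$ bands is $n^{1/3}$. The band is also valid in a fixed causal autoregression with any nondegenerate error law of mean zero and finite third moment. The estimator requires a nonconvex minimisation, and no fast algorithm is claimed.

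**Keywords:** autoregression; confidence band; Kolmogorov distribution; minimax rate; oracle efficiency; residual

**AMS Subject Classifications:** 62G15; 62G30; 62J05; 62M10

## 1. Introduction

Consider the linear model
$$Y_i=\theta^TX_i+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$
with $X_i\in\mathbb R^p$ and independent errors having a common cumulative distribution function (cdf) $F$. The regressors may be lagged responses, and any intercept is absorbed into $F$. An oracle who saw the errors could use
$$F_n(x)=n^{-1}\sum_{i=1}^n\mathbf 1\{\varepsilon_i\le x\}.$$
Write $\|\cdot\|$ for the supremum norm. For continuous $F$ and $z>0$,
$$P\{\sqrt n\|F_n-F\|\le z\}\to L(z)=1-2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2z^2}.\tag{2}$$
With $L_{1-\alpha}=L^{-1}(1-\alpha)$, the band $F_n\pm L_{1-\alpha}/\sqrt n$ is asymptotically exact for continuous $F$ and valid for every $F$.

Wang, Cheng and Yang (2013) made this band smooth. They showed that the kernel estimator of Yamato (1973), with a suitable bandwidth, is within $o_p(n^{-1/2})$ of $F_n$ whenever $F$ is Hölder continuous. No density is needed. Wang, Liu, Cheng and Yang (2014) then obtained the same closeness, called oracle efficiency, from the residuals of an autoregression. That step required a positive density, Hölder continuous of order above $1/3$, and more than nine moments.

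A regular density is a standing assumption in the theory of residual empirical processes; see Boldin (1982), Lee and Wei (1999) and Koul (2002). For growing dimension and smooth densities, Portnoy (1986) and Mammen (1996) found that residuals become biased when $p^2/n$ does not vanish. Chen and Lockhart (2001) treated arbitrary designs when $p^3\log^2p/n\to0$ and the density has a bounded derivative.

For the usual residuals, some such assumption is necessary. Least squares residuals already lose oracle efficiency for exponential errors, and for $\chi^2_1$ errors the resulting band has limiting coverage zero (Section 4.2). This raises the question of whether the distribution-free character of the Kolmogorov band can survive the estimation of $\theta$.

We show that it can, under conditions on the regressors alone. For Gaussian regressors we also find, up to logarithms, the largest dimension in which it does. We know of no earlier oracle efficiency theorem that is uniform over all error laws, and of no earlier lower bound with exponent $3/4$ for this problem.

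The starting point is the representation of a kernel estimator as a convolution of $F_n$, used by Wang et al. (2013). An error $t$ in the coefficient acts on $F_n$ like kernel smoothing, with bandwidth $|t|$ and with the law of a projected regressor as kernel. We choose the coefficient so that its residuals respond to further changes in the same way. The residual cdf and $F_n$ are then each nearly a smoothed version of the other, and this forces them to be close. The argument takes the place of a smoothness bound on the bias.

Several ingredients have precedents. Estimating $\theta$ by making residuals look independent of regressors goes back to Manski (1983); see also Brown and Wegkamp (2002). One part of our criterion is a weighted empirical process of the kind studied by Koul (2002). Adaptive estimation of $\theta$ under irregular errors is treated by Baraud, Birgé and Sart (2017), and by Compton and Schramm (2026), who also compare local counts of shifted residuals. Diakonikolas, Gao, Kane, Lafferty and Pensia (2025) hide fine structure in Gaussian regression noise to prove a computational lower bound. Our lower bound uses a similar idea but applies to all estimators.

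Section 2 states the results, Section 3 discusses implementation and Section 4 gives examples. Proofs are in the appendix.

## 2. Main results

Let $|\cdot|$ be the Euclidean norm, and let $u$ always denote a unit vector in $\mathbb R^p$. Put
$$e_n=(p/n)^{1/2},\qquad \gamma_n=p\log n/n.$$
For cdfs $A$ and $B$, write $A*B(x)=\int A(x-y)\,dB(y)$ and
$$\omega(A,h)=\sup_x\{A(x+h)-A(x)\},$$
$$d_h(A,B)=\sup_x\max\{A(x)-B(x+h),\,B(x)-A(x+h)\}.$$
Thus $d_h$ is the Kolmogorov distance with horizontal slack $h$.

Let $F_{n,b}$ be the empirical cdf of the $Y_i-b^TX_i$, so that $F_{n,\theta}=F_n$. Let $G_{n,s}$ be the empirical cdf of the $s^TX_i$. Define
$$S(b)=\sup_x\Big|n^{-1}\sum_{i=1}^nX_i\mathbf 1\{Y_i-b^TX_i\le x\}\Big|,$$
$$T(b)=\sup_{s\ne0}\frac{d_{|s|/n}(F_{n,b-s},\,F_{n,b}*G_{n,s})}{\{\omega(F_{n,b},|s|)+\gamma_n\}^{1/2}},$$
and let $\hat\theta$ be any measurable solution of
$$J(\hat\theta)\le\inf_bJ(b)+1,\qquad J(b)=S(b)/e_n+T(b)/\gamma_n^{1/2}.\tag{3}$$

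Let $\hat\varepsilon_{(1)}\le\dots\le\hat\varepsilon_{(n)}$ be the ordered residuals $Y_i-\hat\theta^TX_i$. Let $K$ be a continuous probability density supported on $[-1,1]$, and $K_h=K(\cdot/h)/h$. With $k=\lceil n^{1/4}p^{3/4}\rceil+1$, put
$$\hat h=\tfrac13\min_j\{\hat\varepsilon_{(j+k)}-\hat\varepsilon_{(j)}\},\qquad \hat F(x)=n^{-1}\sum_{i=1}^n\int_{-\infty}^xK_{\hat h}(y-\hat\varepsilon_{(i)})\,dy.\tag{4}$$
If $\hat h=0$ or $k\ge n$, take $\hat F=F_{n,\hat\theta}$.

Unless stated otherwise, $p$, $\theta$, $F$ and the law of the regressors may all change with $n$. The assumptions are as follows.

**(A1)** *There are $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_n$ such that $X_i$ is $\mathcal F_{i-1}$-measurable, while $\varepsilon_i$ is $\mathcal F_i$-measurable, is independent of $\mathcal F_{i-1}$ and has cdf $F$.*

**(A2)** *One has $p\log^2n\le n$, $n^{-1}\sum_iE|X_i|^3=O(p^{3/2})$, $|n^{-1}\sum_iX_i|=O_p(e_n)$ and*
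$$\lambda_n^2:=\sup_un^{-1}\sum_i(u^TX_i)^2=O_p(1).$$
*For some constant $c_0>0$, with probability tending to one,*
$$\inf_un^{-1}\#\{i:|u^TX_i|>3c_0\}\ge c_0.$$

**(A3)** *There are cdfs $G_u$ with mean zero, whose densities and third absolute moments are bounded by a constant $M$, such that*
$$\Delta_n:=\sup_u\|G_{n,u}-G_u\|=O_p(e_n\log n).$$

**(A4)** *The dimension $p$ is fixed. The empirical law of the $X_i$ converges weakly, in probability, to a fixed law that has mean zero and finite second moments and gives no mass to any affine hyperplane.*

Section 4.1 verifies (A1)–(A3) for the i.i.d. designs described in the abstract.

**THEOREM 2.1** *Under* (A1)–(A3),
$$\|\hat F-F_n\|=O_p\{(p/n)^{3/4}\log^{1/2}n\}.$$

The error law may be singular, discrete or without moments. It may also vary with $n$. Hence, for a given design independent of the errors, the bound is uniform over all $\theta$ and all $F$.

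In fixed dimension, the regressors need not have densities either.

**THEOREM 2.2** *Under* (A1), (A2) *and* (A4), $\|\hat F-F_n\|=o_p(n^{-1/2})$.

**COROLLARY 2.3** *Let $Y_i$ be a stationary causal autoregression, so that $X_i=(Y_{i-1},\dots,Y_{i-p})^T$, with $p$, $\theta$ and $F$ fixed. If $F$ is nondegenerate, with mean zero and finite third absolute moment, then $\|\hat F-F_n\|=o_p(n^{-1/2})$. If $F$ also has an atom, then $P(\hat\theta=\theta)\to1$.*

**COROLLARY 2.4** *Assume the conditions of Theorem 2.1 together with $p^3\log^2n/n\to0$, or the conditions of Theorem 2.2 or Corollary 2.3. For $\alpha\in(0,1)$, the band*
$$\Big[\max\Big(\hat F(x)-\frac{L_{1-\alpha}}{\sqrt n},0\Big),\ \min\Big(\hat F(x)+\frac{L_{1-\alpha}}{\sqrt n},1\Big)\Big],\qquad x\in\mathbb R,\tag{5}$$
*contains $F$ with probability at least $1-\alpha-o(1)$. If $F$ is continuous, this probability tends to $1-\alpha$.*

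The exponent $3/4$ cannot be improved. Let $\Phi$ and $\varphi$ be the standard normal cdf and density. Let $\mathcal D$ be the class of cdfs having an analytic density between $\varphi/2$ and $3\varphi/2$, and put
$$\ell_n=(p/n)^{3/4}\{\log(ep)\}^{-1/4}.$$

**THEOREM 2.5** *Let the $X_i$ be i.i.d. $N(0,I_p)$ and independent of the errors, with $p<n$ and $p\log(ep)\le n$. For each $\eta\in(0,1)$ there is $c_\eta>0$, depending only on $\eta$, such that the following hold.*

*(i) Every estimator $\tilde F$ satisfies*
$$\sup_{\theta\in\mathbb R^p,\,F\in\mathcal D}P_{\theta,F}\{\|\tilde F-F\|\ge c_\eta\ell_n\}\ge(1-\eta)/2.$$

*(ii) If a band has coverage at least $1-\alpha$ for all $\theta$ and all $F\in\mathcal D$, then its maximal width $W$ satisfies*
$$\sup_\theta P_{\theta,\Phi}\{W\ge2c_\eta\ell_n\}\ge1-2\alpha-\eta.$$

An error of order $n^{-1/2}$ is unavoidable even when $\theta$ is known. For Gaussian regressors and $p\log^2n\le n$, the minimax rate in probability over all error laws is therefore
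$$n^{-1/2}+(p/n)^{3/4},$$
up to logarithmic factors. The band (5) is uniformly valid if $p^3\log^2n/n\to0$. No uniformly valid band with $\alpha<1/2$ has width $O_p(n^{-1/2})$ uniformly if $p^3/(n\log n)\to\infty$. The logarithmic gap between these two conditions remains open.

## 3. Implementation

The band is obtained by solving (3), computing (4) and using the usual critical value, such as $L_{0.95}\approx1.36$. No smoothness index or pilot estimate enters. For given $n$ and $p$, the criterion $J$ is a semialgebraic function of $b$ and the data, so (3) has a semialgebraic, hence measurable, solution. The criterion is not convex, and the results above concern statistical accuracy only.

The bandwidth adapts to the concentration of the residuals. If $\hat h>0$, a closed interval of length $2\hat h$ contains at most $k$ of them. Hence in all cases
$$\|\hat F-F_{n,\hat\theta}\|\le k/n\le3(p/n)^{3/4}.\tag{6}$$

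If $F$ is continuous, (A1) holds and $k<n$, then $\hat h>0$ almost surely, so $\hat F$ is continuously differentiable. Indeed, $\hat h=0$ requires at least $p+2$ equal residuals. Among their indices is an $i$ for which $(1,X_i^T)$ is a linear combination of the corresponding vectors with earlier indices in the tie. Then $\varepsilon_i$ equals the same combination of earlier errors. For each fixed set of indices, that combination can be chosen $\mathcal F_{i-1}$-measurable, so the event has probability zero.

## 4. Examples

### 4.1. Independent regressors

Let the $X_i$ be i.i.d., centred and independent of the errors, with $p\log^2n\le n$. Suppose the projections $u^TX_1$ have uniformly bounded densities and sub-Gaussian norms, as for $N(0,I_p)$. Let $\mathcal F_0$ be generated by all the regressors, and let $G_u$ be the cdf of $u^TX_1$.

Standard bounds for sample covariance matrices and VC classes give $\lambda_n=O_p(1)$ and $\Delta_n=O_p(e_n)$ (Vershynin 2018, Sections 4.7 and 8.3). The conditions on the mean and third moment in (A2) are immediate. Its last condition follows from the density bound and $\Delta_n=o_p(1)$. Thus (A1)–(A3) hold.

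They continue to hold if the regressors in (1) are centred at their sample mean, since this moves each projection by $O_p(e_n)$.

### 4.2. Least squares residuals

Take $p=1$, standard normal regressors and $\varepsilon_i=Z_i-1$, with $Z_i$ standard exponential. Then $F_n(-1)=F(-1)=0$. The least squares error $t=\theta-\hat\theta_{\rm LS}$ has exact order $n^{-1/2}$ in probability. Every observation with $Z_i\le|t|$ and $\operatorname{sgn}(t)X_i\le-1$ has a residual at most $-1$. The residual cdf at $-1$ therefore has order at least $n^{-1/2}$, and oracle efficiency fails.

If $Z_i\sim\chi_1^2$, the same count gives order at least $n^{-1/4}$. The Kolmogorov band around the residual cdf then has coverage tending to zero. In both cases (5) is asymptotically exact.

### 4.3. A design with two groups

Some condition like (A3) or (A4) is needed, whatever estimator is used.

**PROPOSITION 4.1** *Let the $X_i$ be i.i.d. uniform on $\{-1,1\}$ and independent of the errors, so that* (A1) *and* (A2) *hold. No estimator satisfies $\|\tilde F-F_n\|=o_p(n^{-1/2})$ uniformly over all $\theta$ and all continuous $F$.*

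## Appendix

The letters $C$ and $c$ denote positive constants that depend only on the constants in the assumptions. In Sections A.1–A.5, $n$ is large and
$$r_n=(e_n\gamma_n)^{1/2}=(p/n)^{3/4}\log^{1/2}n.$$
By (A2), $1/n\le\gamma_n\le r_n\le e_n$. We write $E_{i-1}$ for expectation given $\mathcal F_{i-1}$, and $F(I)=F(y)-F(x)$ for $I=(x,y]$. If $U$ has cdf $G$, then $\check G$ is the cdf of $-U$.

### A.1. Preliminaries

For cdfs $A$, $B$ and $G$, the definitions give $d_0(A,B)=\|A-B\|$ and
$$\begin{gathered}\omega(A,a\sigma)\le\lceil a\rceil\omega(A,\sigma),\qquad\omega(A*G,\sigma)\le\omega(A,\sigma),\\ d_{h+h'}(A,B)\le d_h(A,G)+d_{h'}(G,B).\end{gathered}\tag{7}$$
Since $B(x-h)-d_h(A,B)\le A(x)\le B(x+h)+d_h(A,B)$,
$$\|A-B\|\le d_h(A,B)+\omega(B,h),\qquad\omega(A,\sigma)\le\omega(B,\sigma+2h)+2d_h(A,B).\tag{8}$$

Let the cdfs $G$ and $G'$ have second moments at most $\lambda^2$. Then $|G-G'|(y)\le\min(\|G-G'\|,\lambda^2/y^2)$. Splitting $\int(G-G')(x-y)\,dA(y)$ over unit intervals gives
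$$\|A*G-A*G'\|\le C(1+\lambda)\,\omega(A,1)\,\|G-G'\|^{1/2}.\tag{9}$$
Taking $G'=G(\cdot+h)$ with $0<h\le1$ gives
$$\omega(A*G,h)\le C(1+\lambda)\,\omega(A,1)\,\omega(G,h)^{1/2}.\tag{10}$$
Both inequalities extend to positive multiples of $A$.

Adjoin to $\mathcal F_i$ auxiliary uniform variables $U_1,\dots,U_i$, independent of each other and of everything else. Put
$$V_i=F(\varepsilon_i-)+U_i\{F(\varepsilon_i)-F(\varepsilon_i-)\}.$$
Then $V_i$ is uniform on $(0,1)$ and independent of $\mathcal F_{i-1}$. Almost surely, for all $x$, $\varepsilon_i\le x$ if and only if $V_i\le F(x)$.

Freedman's (1975) inequality states that martingale differences $|D_i|\le2$ satisfy
$$P\Big\{\Big|\sum_i D_i\Big|\ge z,\ \sum_iE_{i-1}D_i^2\le m\Big\}\le2\exp\{-z^2/(2m+4z)\}.$$
Consider a fixed family of at most $n^{Cp}$ adapted sequences $\xi=(\xi_i)$ with $|\xi_i|\le1$, and put $v(\xi)=n^{-1}\sum_iE_{i-1}|\xi_i|$. Take a union bound over the family and over $m=1,\dots,n$. With probability tending to one, every member then satisfies
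$$\Big|n^{-1}\sum_i(\xi_i-E_{i-1}\xi_i)\Big|\le C\big[\{\gamma_nv(\xi)\}^{1/2}+\gamma_n\big].\tag{11}$$

### A.2. The criterion at the true parameter

**LEMMA A.1** *Under* (A1) *and* (A2), *with probability tending to one, the following hold for all $I=(x,y]$, all unit vectors $u$ and all $s\ne0$:*
$$|F_n(I)-F(I)|\le C\big[\{\gamma_nF(I)\}^{1/2}+\gamma_n\big],\tag{12}$$
$$n^{-1}\#\{i:\varepsilon_i\in I,\ |u^TX_i|>c_0\}\ge c_0F(I)/2-C\gamma_n,\tag{13}$$
$$d_{|s|/n}(F_{n,\theta-s},F_n*G_{n,s})\le C\big[(1+\lambda_n)\gamma_n\{\omega(F,|s|)+\gamma_n\}\big]^{1/2}.\tag{14}$$
*Consequently $T(\theta)=O_p(\gamma_n^{1/2})$.*

*Proof* Apply (11) to $\xi_i=\mathbf 1\{j/n<V_i\le j'/n\}$ for integers $0\le j\le j'\le n$. The interval $(F(x),F(y)]$ can be approximated from inside and outside by such grid intervals, with an error in length of at most $2/n$. This proves (12).

Let $\mathcal U$ be a $1/(4n^2)$-net of the unit sphere with at most $(12n^2)^p$ points, and let
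$$\mathcal A=\{j/(4n):j\in\mathbb Z,\ |j|\le4n^2\}.$$
For $w\in\mathcal U$, let $a_i=a_i(w)$ be the point of $\mathcal A$ nearest to $w^TX_i$, taking the smaller one in a tie. It is $\mathcal F_{i-1}$-measurable. With probability tending to one, $\max_i|X_i|\le\sqrt n\lambda_n\le n$. On that event, each $u$ has a $w\in\mathcal U$ for which
$$|u^TX_i-a_i|\le1/(2n)\quad\text{for all }i.\tag{15}$$

Apply (11) to $\xi_i=\mathbf 1\{|a_i|>2c_0\}\mathbf 1\{j/n<V_i\le j'/n\}$. It gives $n^{-1}\sum_i\xi_i\ge v(\xi)/2-C\gamma_n$. By (15) and (A2), $v(\xi)\ge c_0(j'-j)/n$, and $|a_i|>2c_0$ implies $|u^TX_i|>c_0$. Approximation from inside proves (13).

For (14), write $s=\sigma u$ with $\sigma>0$, and put
$$A(x)=n^{-1}\sum_i\mathbf 1\{\varepsilon_i\le x-\sigma a_i\},\qquad B(x)=n^{-1}\sum_iF_n(x-\sigma a_i).$$
By (15) and (7), the left side of (14) is at most $\|A-B\|$. Let $m_i=F(x-\sigma a_i)-F(x)$, with average $\bar m$. By (7),
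$$n^{-1}\sum_i|m_i|\le\omega(F,\sigma)\,n^{-1}\sum_i(|a_i|+1)\le(\lambda_n+2)\,\omega(F,\sigma)=:v_*.$$
Hence (12) and Jensen's inequality give
$$|B(x)-F_n(x)-\bar m|\le C\{(\gamma_nv_*)^{1/2}+\gamma_n\}.\tag{16}$$

It remains to prove (16) with $A$ in place of $B$, simultaneously over $x$ and $\sigma$. Define a function on $\mathcal A$ by
$$z(a)=\lfloor nF(x-\sigma a)\rfloor/n.$$
For $1\le j\le n$, one has $z(a)\ge j/n$ exactly when $x-\sigma a\ge F^{-1}(j/n)$. Thus $z$ is determined by the position of $(x,\sigma)$ relative to at most $9n^3$ fixed lines in the plane. At most $Cn^6$ functions $z$ can occur, whatever $F$ is.

For each pair $(w,z)$, apply (11) to the three sequences
$$\xi_i=\mathbf 1\{V_i\le z(a_i)\}-\mathbf 1\{V_i\le z(0)\},$$
$$\xi_i'=\mathbf 1\{0<V_i-z(a_i)\le1/n\},\qquad\xi_i''=\mathbf 1\{0<V_i-z(0)\le1/n\}.$$
They satisfy
$$\big|\mathbf 1\{\varepsilon_i\le x-\sigma a_i\}-\mathbf 1\{\varepsilon_i\le x\}-\xi_i\big|\le\xi_i'+\xi_i'',\qquad|E_{i-1}\xi_i-m_i|\le1/n.$$
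Also $v(\xi)\le v_*+1/n$, while $v(\xi')$ and $v(\xi'')$ are at most $1/n$. This gives (16) for $A$ and proves (14).

Finally, (12) shows that $\omega(F,\sigma)+\gamma_n$ and $\omega(F_n,\sigma)+\gamma_n$ are within a constant factor of each other for all $\sigma$. The bound on $T(\theta)$ follows. ∎

**LEMMA A.2** *Under* (A1) *and* (A2), $S(\theta)=O_p(e_n)$.

*Proof* For an interval $I\subset(0,1]$ of length $|I|$, put
$$N(I)=\sum_iX_i(\mathbf 1\{V_i\in I\}-|I|),\qquad N'(I)=\sum_i|X_i|(\mathbf 1\{V_i\in I\}-|I|).$$
By the condition on the sample mean in (A2), it suffices to show that $\sup_y|N((0,y])|=O_p(\sqrt{np})$.

For martingale differences in a Hilbert space, the Burkholder–Rosenthal inequality (Pinelis 1994) states that
$$E\Big|\sum_i D_i\Big|^3\le C\Big\{E\Big(\sum_i E_{i-1}|D_i|^2\Big)^{3/2}+\sum_i E|D_i|^3\Big\},$$
with an absolute constant. Since $E(\sum_i|X_i|^2)^{3/2}\le n^{1/2}\sum_iE|X_i|^3$, it follows for $|I|\ge1/(2n)$ that
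$$E|N(I)|^3+E|N'(I)|^3\le C\{(np|I|)^{3/2}+n|I|p^{3/2}\}\le C(np|I|)^{3/2}.$$

Choose $j_0$ with $n\le2^{j_0}<2n$. For $j\le j_0$, the maximum of $|N|+|N'|$ over the $2^j$ dyadic intervals of length $2^{-j}$ therefore has expectation at most $C\sqrt{np}\,2^{-j/6}$.

Each $(0,y]$ is a disjoint union of at most one dyadic interval from each level $j\le j_0$ and a subinterval $I'$ of an interval $I$ at level $j_0$. The last piece satisfies
$$|N(I')|\le|N'(I)|+2n^{-1}\sum_i|X_i|.$$
The final term is $O_p(\sqrt p)$. Summing over $j$ completes the proof. ∎

### A.3. The criterion at its minimiser

Put $t=\theta-\hat\theta$, $\sigma=|t|$ and $H=F_{n,\hat\theta}$. If $t=0$, then $H=F_n$. The stochastic bounds in this section and the next are understood on the event $\{t\ne0\}$, where we set $u=t/\sigma$.

**LEMMA A.3** *Under* (A1) *and* (A2),
$$\omega(F,\sigma)+\omega(F_n,\sigma)+\omega(H,\sigma)=O_p(e_n),\tag{17}$$
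$$d_{\sigma/n}(H,F_n*G_{n,t})+d_{\sigma/n}(F_n,H*G_{n,-t})=O_p(r_n).\tag{18}$$

*Proof* By (3) and the two preceding lemmas, $J(\theta)$ and $J(\hat\theta)$ are $O_p(1)$. For every $x$,
$$n^{-1}\sum_iu^TX_i\big[\mathbf 1\{\varepsilon_i\le x\}-\mathbf 1\{\varepsilon_i+\sigma u^TX_i\le x\}\big]\le S(\theta)+S(\hat\theta),\tag{19}$$
and every summand is nonnegative.

Let $\varepsilon_i\in I=(y,y+c_0\sigma]$. If $u^TX_i>c_0$, the $i$th summand exceeds $c_0$ at $x=y+c_0\sigma$. If $u^TX_i<-c_0$, it exceeds $c_0$ at $x=y$. Adding (19) at these two points and using (13) gives
$$c_0\{c_0F(I)/2-C\gamma_n\}\le2\{S(\theta)+S(\hat\theta)\}=O_p(e_n),$$
uniformly in $y$. By (7) and (12), both $\omega(F,\sigma)$ and $\omega(F_n,\sigma)$ are $O_p(e_n)$.

Taking $s=t$ in $T(\theta)$ now bounds the first term of (18). Then (7) and (8) give
$$\omega(H,\sigma)\le3\omega(F_n,\sigma)+O_p(r_n)=O_p(e_n).$$
Taking $s=-t$ in $T(\hat\theta)$ bounds the second term. ∎

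### A.4. Proofs of Theorems 2.1 and 2.2

Under (A4), let $G_u$ be the cdf of the projection of the limit law on $u$, and define $\Delta_n$ as in (A3). Each $G_u$ is continuous. Suppose that a sequence of laws converges weakly to the limit law and that $u_m\to u$. Their projections on $u_m$ then converge weakly to $G_u$, and hence uniformly by Pólya's theorem. In particular, $u\mapsto G_u$ is continuous in the supremum norm. Compactness of the sphere gives
$$\Delta_n=o_p(1),\qquad\sup_u\omega(G_u,1/n)\to0.\tag{20}$$

Under either (A3) or (A4), put $Q_u=G_u*\check G_u$. The next two lemmas show that a monotone function nearly fixed by convolution with $Q_u$ is nearly fixed by convolution with $G_u$. The first is an inversion argument of Wiener type.

**LEMMA A.4** *Let the cdf $G$ have mean zero, and let its density and third absolute moment be at most $M$. Put $Q=G*\check G$. Then every cdf $A$ satisfies*
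$$\|A-A*G\|\le C\|A-A*Q\|,$$
*where $C$ depends only on $M$.*

*Proof* Let $\phi$ be the characteristic function of $G$. The law $Q$ has density at most $M$ and gives mass at least $1/2$ to an interval $[-R,R]$, with $R$ depending only on $M$. For $\xi\ne0$ and $0<\delta<1$, the set
$$\{y\in[-R,R]:\operatorname{dist}(\xi y,2\pi\mathbb Z)\le\delta\min(|\xi|,1)\}$$
has length at most $C\delta$. Choose $\delta$, depending only on $M$, so that its $Q$-mass is at most $1/4$. Then
$$1-|\phi(\xi)|^2=\int(1-\cos\xi y)\,dQ(y)\ge c\min(\xi^2,1).\tag{21}$$

Define
$$m(\xi)=\frac{\{1-\phi(\xi)\}\,|\phi(\xi)|^2}{1-|\phi(\xi)|^2}.$$
Because $G$ has mean zero,
$$\{1-\phi(\xi)\}/\xi^2=-\int_0^1(1-y)\phi''(y\xi)\,dy.$$
This function and its derivative are bounded by $C$. The same holds with $|\phi|^2$ in place of $\phi$. By (21), $m$ extends to a continuously differentiable function with $|m|+|m'|\le C$ on $[-1,1]$. Outside this interval, $|m|+|m'|\le C|\phi|$.

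Plancherel's identity gives $\int|\phi|^2\le2\pi M$, so $\int(|m|^2+|m'|^2)\le C$. Hence $m$ is the Fourier transform of a function $q$ with $\int(1+y^2)|q(y)|^2dy\le C$. By the Cauchy–Schwarz inequality, $\int|q|\le C$.

Identify cdfs with their measures, and let $\delta_0$ be the unit mass at zero. The measure $\nu=\delta_0-G+q(y)\,dy$ has total variation at most $C$ and transform $(1-\phi)/(1-|\phi|^2)$. Thus $\delta_0-G=(\delta_0-Q)*\nu$, and $A-A*G=(A-A*Q)*\nu$. ∎

**LEMMA A.5** *Assume* (A4). *For every $\eta>0$ there is $\eta'>0$ with the following property. If $A$ is a positive multiple of a cdf, $\omega(A,1)\le1$ and $\|A-A*Q_u\|\le\eta'$ for a unit vector $u$, then $\|A-A*G_u\|\le\eta$.*

*Proof* Otherwise there are $A_m$, $u_m$ and $x_m$ with $\omega(A_m,1)\le1$ and
$$\|A_m-A_m*Q_{u_m}\|\to0,\qquad|A_m-A_m*G_{u_m}|(x_m)>\eta.$$
Pass to a subsequence with $u_m\to u$. By (9) and the continuity of $u\mapsto G_u$, we may replace $u_m$ by $u$ and $\eta$ by $\eta/2$.

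Put $D_m(x)=A_m(x_m+x)-A_m(x_m)$, so that $|D_m(x)|\le1+|x|$. The functions $D_m*Q_u$ are locally bounded and, by (10), equicontinuous. Also $\|D_m-D_m*Q_u\|\to0$. Along a further subsequence, $D_m$ therefore converges locally uniformly to a continuous function $D$. Dominated convergence gives
$$D=D*Q_u,\qquad|D-D*G_u|(0)\ge\eta/2.$$

The theorem of Choquet and Deny (1960) states that a bounded continuous solution of $g=g*Q_u$ has every point of the support of $Q_u$ as a period. Since $Q_u$ is continuous, its support generates a dense subgroup of $\mathbb R$, so $g$ is constant.

Apply this to $g=D(\cdot+a)-D$, which is bounded by $1+|a|$. It follows that $D(x+a)=D(x)+D(a)$, so $D$ is linear. As $G_u$ has mean zero, $D=D*G_u$, a contradiction. ∎

*Proof of the two theorems* By (6), it suffices to bound $\|H-F_n\|$. Put $A(x)=F_n(\sigma x)$ and $B(x)=H(\sigma x)$. Lemma A.3 states that $\omega(A,1)+\omega(B,1)=O_p(e_n)$ and
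$$d_{1/n}(B,A*G_{n,u})+d_{1/n}(A,B*\check G_{n,u})=O_p(r_n).$$
Use (9) to replace $G_{n,u}$ by $G_u$. Then use (8) and (10) to remove the horizontal slack. This yields
$$\|B-A*G_u\|+\|A-B*\check G_u\|=O_p(1)\rho_n,$$
where
$$\rho_n=r_n+e_n\Big\{\Delta_n+\sup_{|w|=1}\omega(G_w,1/n)\Big\}^{1/2}.$$
Convolution with a cdf does not increase the supremum norm, so
$$\|A-A*Q_u\|\le\|A-B*\check G_u\|+\|B-A*G_u\|=O_p(1)\rho_n.\tag{22}$$
Moreover,
$$\|H-F_n\|=\|B-A\|\le\|A-A*G_u\|+O_p(1)\rho_n.\tag{23}$$

Under (A3), $\omega(G_w,1/n)\le M/n$, so $\rho_n=O_p(r_n)$. Lemma A.4, (22) and (23) prove Theorem 2.1.

Under (A4), (20) gives $\rho_n=o_p(e_n)$. Fix $C_1>0$, and apply Lemma A.5 to $A/(C_1e_n)$ on the event $\omega(A,1)\le C_1e_n$. By (22), $\|A-A*G_u\|=o_p(e_n)$ on that event. The limiting upper probability that $\omega(A,1)>C_1e_n$ tends to zero as $C_1\to\infty$. Since $p$ is fixed, (23) proves Theorem 2.2. ∎

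### A.5. Proofs of Corollaries 2.3 and 2.4

For Corollary 2.3, causality gives (A1). The moving average representation has summable coefficients, so $E|X_1|^3<\infty$ and $n^{-1}\sum_iX_i=O_p(n^{-1/2})$. The ergodic theorem gives $\lambda_n=O_p(1)$ and weak convergence of the empirical law of the $X_i$.

If $u_j$ is the first nonzero coordinate of $u$, then $u^TX_i$ is the sum of $u_j\varepsilon_{i-j}$ and an independent variable. It is therefore nondegenerate, and its law is continuous if $F$ is continuous.

By compactness, $E\min(|u^TX_1|,1)\ge5c_0$ for some $c_0>0$ and all $u$. The empirical version of this expectation is Lipschitz in $u$ with constant $n^{-1}\sum_i|X_i|$, so it converges uniformly. Since $\min(|y|,1)\le3c_0+\mathbf 1\{|y|>3c_0\}$, the last condition of (A2) follows.

If $F$ is continuous, then (A4) holds and Theorem 2.2 applies. If $F$ has an atom of mass $m_0$, then $\omega(F,\sigma)\ge m_0$ for every $\sigma>0$. Hence (17) forces $P(t\ne0)\to0$, and (6) completes the proof.

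For Corollary 2.4, each set of conditions gives $\|\hat F-F_n\|=o_p(n^{-1/2})$. The statistic $\|F_n-F\|$ is at most the Kolmogorov statistic of the uniform sample $V_1,\dots,V_n$, with equality when $F$ is continuous. The conclusion follows from (2) and the continuity of $L$. ∎

### A.6. Proof of Theorem 2.5

*Step 1: an oscillating alternative.* Let $\kappa\in(0,1/8]$ be a constant to be chosen, and put
$$\Omega^2=\frac{2n\log(ep)}{\kappa p},\qquad a^2=\frac{\kappa p\,\Omega}{2n},\qquad g(x)=\frac a\Omega\int_\Omega^{2\Omega}\sin(\xi x)\,d\xi.$$
Then $\Omega\ge1$ and $a^4=\kappa p\log(ep)/(2n)\le1/16$. The function $g$ is odd and analytic, with $|g|\le1/2$. Thus $\varphi(1+g)$ is the density of a cdf $F^*\in\mathcal D$.

For $\xi\ge1$,
$$\int_0^\infty\sin(\xi x)\varphi(x)\,dx=\varphi(0)e^{-\xi^2/2}\int_0^\xi e^{y^2/2}dy\ge\frac{\varphi(0)(1-e^{-1/2})}{\xi}.$$
The inequality follows by inserting the factor $y/\xi$ into the last integral. Consequently
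$$\|F^*-\Phi\|\ge\int_0^\infty g\varphi\ge ca/\Omega=c(\kappa/2)^{3/4}\ell_n.\tag{24}$$

Let $Z$ and $Z'$ be jointly standard normal with correlation $\rho\in[0,1]$, and put $\psi(\rho)=E\{g(Z)g(Z')\}$. For $\xi,\zeta>0$,
$$E\{\sin(\xi Z)\sin(\zeta Z')\}=e^{-(\xi^2+\zeta^2)/2}\sinh(\rho\xi\zeta)\le\tfrac12e^{-(\xi-\zeta)^2/2-(1-\rho)\xi\zeta}.$$
Integrating over $[\Omega,2\Omega]^2$ gives
$$0\le n\psi(\rho)\le2na^2\Omega^{-1}e^{-(1-\rho)\Omega^2}=\kappa p\,e^{-(1-\rho)\Omega^2}.\tag{25}$$

*Step 2: the information in the residual vector.* Let $\mathbf X$ be the $n\times p$ design matrix, and let $\Pi$ project onto the orthogonal complement of its column space. Then $\Pi$ is a uniformly distributed projection of rank $n-p$. Let $R$ have the law of $|\Pi x|$, which is the same for every unit vector $x\in\mathbb R^n$.

Write $\chi^2$ for the chi-square divergence of the law of $(\mathbf X,\Pi\varepsilon)$ under $F^*$ from its law under $\Phi$. We claim that
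$$1+\chi^2\le E\big[\{1+\psi(R)\}^n\big].\tag{26}$$

The likelihood ratio is $E_\Phi(\Lambda\mid\mathbf X,\Pi\varepsilon)$, where $\Lambda=\prod_i\{1+g(\varepsilon_i)\}$. We use the Hermite expansion of $\Lambda$ and the following standard facts (Janson 1997, Chapter 4). Its component of degree $j$ corresponds isometrically to a symmetric tensor $\tau_j\in(\mathbb R^n)^{\otimes j}$. For fixed $\Pi$, conditioning on $\Pi\varepsilon$ maps $\tau_j$ to $\Pi^{\otimes j}\tau_j$. Mehler's formula, together with $Eg(Z)=0$, gives
$$\sum_{j\ge0}\rho^j|\tau_j|^2=\{1+\psi(\rho)\}^n.$$
The second fact shows that
$$1+\chi^2=\sum_{j\ge0}\langle\tau_j,E(\Pi^{\otimes j})\tau_j\rangle.$$

The operator $E(\Pi^{\otimes j})$ is self-adjoint and nonnegative on symmetric tensors. Let $\tau$ be an eigenvector with eigenvalue $\beta$. The nonzero homogeneous polynomial $q(x)=\langle\tau,x^{\otimes j}\rangle$ satisfies $\beta q(x)=Eq(\Pi x)$. At a point $x$ where $|q|$ is largest on the unit sphere,
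$$\beta|q(x)|\le|q(x)|\,E|\Pi x|^j.$$
Thus every eigenvalue is at most $ER^j$. Summing over $j$ proves (26).

Lemma 2.2 of Dasgupta and Gupta (2003), on the squared length of a random projection of a unit vector, gives
$$P(1-R^2\le\kappa p/n)\le(e\kappa)^{p/2}.$$
Outside this event, $(1-R)\Omega^2\ge\log(ep)$, so $n\psi(R)\le\kappa$ by (25). On it, $n\psi(R)\le\kappa p$. Therefore
$$\chi^2\le e^\kappa-1+(e^{1+2\kappa}\kappa)^{p/2}\le e^\kappa-1+(e^{1+2\kappa}\kappa)^{1/2}.$$
Choose $\kappa$, depending only on $\eta$, so that the right side is at most $\eta^2$. The two laws of $(\mathbf X,\Pi\varepsilon)$ are then within $\eta/2$ in total variation.

*Step 3: the full data.* Give $\theta$ an independent $N(0,b^2I_p)$ prior. The data are in one-to-one correspondence with
$$\big(\mathbf X,\ \Pi\varepsilon,\ \theta+(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\varepsilon\big).$$
Under either error law, the total variation distance between the laws of this triple and of $(\mathbf X,\Pi\varepsilon,\theta)$ tends to zero as $b\to\infty$. This follows by conditioning on $(\mathbf X,\varepsilon)$ and using dominated convergence. For large $b$, the two marginal laws of the data are thus within $\eta$ in total variation.

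By (24), choose $c_\eta$ so that $\|F^*-\Phi\|\ge2c_\eta\ell_n$. No estimate is at distance less than $c_\eta\ell_n$ from both cdfs. Its two error probabilities, averaged over the prior, therefore sum to at least $1-\eta$. This proves (i).

Under the marginal law with normal errors, a band as in (ii) contains $\Phi$ with probability at least $1-\alpha$. It contains $F^*$ with probability at least $1-\alpha-\eta$. When it contains both, $W\ge2c_\eta\ell_n$. This proves (ii). ∎

### A.7. Proof of Proposition 4.1

Consider the error densities $f_\pm(x)=\varphi(x)\{1\pm\sin(\pi\sqrt n\,x)\}$. Let $P_+$ correspond to $\theta=0$ and $f_+$, and let $P_-$ correspond to $\theta=n^{-1/2}$ and $f_-$. Since $X_i=\pm1$, the conditional density of $Y_i$ under $P_-$ is
$$\varphi(y-n^{-1/2}X_i)\{1+\sin(\pi\sqrt n\,y)\}.$$
The likelihood ratio of the data is therefore
$$dP_-/dP_+=\exp\Big(n^{-1/2}\sum_iX_iY_i-1/2\Big).$$
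Under $P_+$, the $X_iY_i$ are independent standard normal variables, so this ratio has second moment $e$. By the Cauchy–Schwarz inequality, events whose $P_+$-probability tends to zero also have $P_-$-probability tending to zero. No test can separate the two sequences consistently.

On the other hand, computing the mean and variance shows that
$$\sqrt n\{F_n(n^{-1/2})-F_n(0)\}\to\varphi(0)(1\pm2/\pi)$$
in probability under $P_\pm$. An estimator within $o_p(n^{-1/2})$ of $F_n$ under both sequences would have the same two limits. It would give a consistent test, which is impossible. ∎
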